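\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\xhdr}[1]{\vspace{1.7mm}\noindent{{\bf #1.}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\law}{law}

\begin{document}
\title{Secure Summation via Subset Sums\\without Hardness Assumptions:\\The Optimal Number of Bits per Client}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Secure Summation with the Optimal Number of Bits}
\institute{}
\maketitle

\begin{abstract}
A server can add up private vectors, such as gradients, in one round if the clients reach it through a mixnet. The S5 protocol of Hartmann and West does this for $L$-bit vectors with only two honest clients, assuming that multidimensional subset sum is hard. Unconditionally private alternatives exist, but their overhead grows with the security parameter, and their optimal cost in bits was left open by Ghazi et al. We show that S5, with slightly more and much shorter seeds that point into a fixed public table, is private against an unbounded server. It then costs $\frac12L\log L+\frac12L\log\log L+O(L)$ bits per client, and we prove that no statistically private one-round protocol improves on either of the first two terms. For $n$ honest clients and vectors of growing dimension, we show that the optimal cost is $(1+o(1))(1-\frac1n)L\log(nL)/\log n$, even for statistical distance $2^{-o(L)}$. Our protocols run in polynomial time and return the exact sum.
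\end{abstract}

\section{Introduction}
Distributed statistics and federated learning rest on sums of vectors that their owners do not wish to disclose. These vectors often have millions of entries, so the number of bits that each client must upload is a central concern. A mixnet, which hides who sent which message, allows private summation without keys and without contact between clients. We ask how many bits this takes. Throughout, $L$ is the length of a summand, $n$ is the number of honest clients, $2^{-\sigma}$ is the permitted statistical distance, and logarithms are binary.

\xhdr{Previous work}
In Secure Summation via Subset Sums (S5), due to Hartmann and West \cite{HW}, a client masks its summand in $\Z_{2^m}^d$ with $L/2$ random vectors, where $L=dm$, and sends their seeds anonymously. Their main theorem assumes two honest clients and the hardness of random multidimensional subset sum. It concludes that a polynomial-time server cannot establish that a given vector may be an honest client's summand. With seed collision probability $2^{-\sigma}$, the cost is about $L\log L+\sigma L/2$ bits. The split-and-mix protocol \cite{IKOS} needs no assumption, but its best analyses \cite{BBGN,GMPV} lead to a cost of order at least $L(1+\sigma/\log n)$. Ghazi et al.\ \cite{GMPV} nearly determine the number of \emph{messages} that is needed, and leave the number of \emph{bits} open.

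\xhdr{Contributions}
We remove the assumption from the theorem of Hartmann and West, strengthen its conclusion, and lower the cost to the optimum (Thm.~\ref{thm:main}). With two honest clients, the optimal cost of statistically private summation is
\[
\tfrac12L\log L+\tfrac12L\log\log L+O(L)
\]
for all $\log L\le\sigma\le L/\log L$, and S5 attains it after a change of parameters. With $n$ honest clients, $d\to\infty$, $\sigma\ge\log L$ and $\sigma+\log n=o(L)$, the optimal cost is
\[
(1+o(1))\Bigl(1-\frac1n\Bigr)\Bigl(1+\frac{\log L}{\log n}\Bigr)L .
\]
For large $n$ this requires a new protocol, which chains several instances of S5.

\xhdr{Properties of our results}
\begin{itemize}
\item Privacy holds for all inputs and against an unbounded server that controls all other clients.
\item The security parameter does not enter the leading term of the cost.
\item If $n=L^{\omega(1)}$, a client sends only $(1+o(1))L$ bits.
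\item The lower bound covers all one-round protocols, including those with public randomness and client-specific encoders.
\item The protocols use a fixed public table, and almost every table works. For two honest clients we also give an explicit choice.
\end{itemize}

\xhdr{Organization of the paper}
Sec.~\ref{sec:related} reviews earlier results, Sec.~\ref{sec:problem} fixes the model, and Sec.~\ref{sec:solution} describes the protocols. Sec.~\ref{sec:guarantee} states and proves the main theorem, with three calculations deferred to the appendix. Secs.~\ref{sec:limitations} and~\ref{sec:conclusion} discuss limitations and conclude.

\section{Related Work}
\label{sec:related}
Summation over a mixnet has been studied with statistical and with computational privacy.

The statistical line starts with Ishai et al.\ \cite{IKOS}, whose clients send additive shares of their summands. Its analysis, like ours, goes back to the use of subset sums as hash functions \cite{IN}. Balle et al.\ \cite{BBGN} and Ghazi et al.\ \cite{GMPV} show that $O(1+(L+\sigma)/\log n)$ shares of $L$ bits suffice. Sharing short blocks of a vector separately avoids the quadratic dependence on $L$, and can already give the optimal order of cost when $\sigma=O(\log(nL))$. For larger $\sigma$ it does not, because each block is sent in about $\sigma/\log n$ shares. Our Lemma~\ref{lem:mix} is the connected-components argument of \cite{BBGN}, with a sum over partitions as in \cite{GMPV}. The lower bound of \cite{GMPV} counts the ways of assigning messages to clients, and shows that about $(1-1/n)L/\log n$ messages are necessary. We refine that idea so that it also constrains their length. Bitansky et al.\ \cite{BEGI} study statistically private computation of general functions in this model.

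On the computational side, besides \cite{HW}, Gasc\'on et al.\ \cite{GIK} reduce the cost for long vectors under learning parity with noise and syndrome decoding assumptions. Masks based on learning with errors reduce the summation of long vectors to that of short keys \cite{Stevens}. We use no such assumptions.

\section{Problem Definition}
\label{sec:problem}
Each of $N$ clients holds a summand $s_i$ in a finite abelian group $G$, given as a product of cyclic groups. Let $L=\log|G|$. The case treated in \cite{HW} is $G=\Z_{2^m}^d$, and real vectors can be quantized as described there.

A \emph{protocol} may use a public random string $\omega$, independent of the summands. From $s_i$, $\omega$ and private coins, client $i$ computes a finite multiset of messages. Messages are words from a fixed prefix-free set of nonempty binary strings, for example all strings of one length. The server receives $\omega$ and the union of the multisets. For every input it must output $\sum_is_i$ with probability at least $1-2^{-\sigma}$. The \emph{cost} is the expected total length of a client's messages, maximized over clients and summands.

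\xhdr{Goal and adversarial model}
Let $2\le n\le N$. The \emph{view} of a set of clients consists of $\omega$ and the union of their multisets. A protocol is \emph{private} if, for every set of $n$ clients, any two choices of their summands with the same sum give views at statistical distance ($\TV$) at most $2^{-\sigma}$. We write $C$ for the infimum of the costs of private protocols. None of our bounds on $C$ depends on $N$.

We assume that the honest clients' messages are mixed in one batch. Whatever a malicious server and the remaining clients then do is post-processing of the view. If more than $n$ clients are honest, the distance is at most $N2^{-\sigma}$: two inputs with equal sums are linked by fewer than $N$ sum-preserving changes of two summands. We will use the abbreviation
\[
\kappa=\Bigl(1-\frac1n\Bigr)\frac{L}{\log n}.
\]

\section{Proposed Solution}
\label{sec:solution}
A \emph{table} $a$ maps seeds to group elements. It takes the place of the hard-coded random number generator of S5. For a tuple or multiset $R$ of seeds, let $A(R)=\sum_{u\in R}a(u)$, counted with multiplicity.

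\subsection{Basic Protocol}
The basic protocol is S5 with a table $a:[M]\to G$. Client $i$ draws $R_i\in[M]^K$ uniformly and sends the $K+1$ messages
\[
\tilde s_i=s_i+A(R_i),\qquad R_{i1},\ \dots,\ R_{iK},
\]
each with one bit that marks its type. The server adds the $\tilde s_i$ and subtracts the table entries of all seeds. Hartmann and West make the seeds long enough to avoid collisions. We allow many collisions and add a few seeds to make up for them.

\subsection{Improving Communication Efficiency: Chaining}
\label{sec:chain}
When $n$ is large, the $L$ bits of $\tilde s_i$ are a constant fraction of the cost. We avoid them by cutting the summand into pieces and using each masked piece as the seeds for the next one. This is in the spirit of recycling random bits \cite{IZ}.

Let $G=\Z_{2^m}^d$. After padding with zeros, write $s_i=(s_i^1,\dots,s_i^T)$ with pieces in $G'=\Z_{2^m}^{\lceil d/T\rceil}$, and let $\ell=\log|G'|$. A seed is now a pair $(k,v)$ of a position $k\in[K]$ and a value $v\in\{0,1\}^b$, where $Kb\ge\ell$. The table takes values in $G'$. A \emph{seed tuple} has one seed in each position.

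Let $D(R)\in G'$ be the element whose binary representation is the first $\ell$ bits of the concatenated values of a seed tuple $R$. All fibers of $D$ have the same size and are easy to sample. Moreover $D(R)=\sum_{u\in R}D(u)$, where $D(u)$ is obtained by setting the values in all other positions to zero. We extend $D$ additively to multisets.

Client $i$ draws a seed tuple $R_i^1$ uniformly. For $j=1,\dots,T$ it draws $R_i^{j+1}$ uniformly subject to
\[
D(R_i^{j+1})=s_i^j+A(R_i^j).
\]
It sends every seed of every $R_i^j$ as a separate message labeled with $j$, and nothing else. If $S^j$ is the multiset of seeds with label $j$, the server computes $\sum_is_i^j=D(S^{j+1})-A(S^j)$.

\subsection{Computation and Communication Cost}
\xhdr{Communication}
For the basic protocol let $\tau=\max\{\sigma,\log n,L/\log L\}$, assume $\tau\le L$, and set
\begin{equation}
\label{eq:par1}
K'=\Bigl\lceil\kappa+\frac{10\tau}{\log n}\Bigr\rceil,\qquad t=\Bigl\lceil\frac{2\tau+2}{\log n}\Bigr\rceil+1,\qquad K=K'+2t .
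\end{equation}
Let $M$ be the least power of two with $M\ge en^2K^2/t$. Then $K=\kappa+O(\tau/\log n)$ and $M=O(n^2L\log L)$. The cost is therefore at most
\begin{equation}
\label{eq:cost1}
L+\bigl(\kappa+O(\tau/\log n)\bigr)\bigl(\log(L\log L)+2\log n+O(1)\bigr).
\end{equation}

For the chained protocol fix $\varepsilon\in(0,1/3]$, assume $d\to\infty$, $n>L^\varepsilon$ and $\log n=o(L)$, and set
\begin{equation}
\label{eq:par2}
T=\lceil1/\varepsilon\rceil,\qquad b=\lceil(1+\varepsilon)\log n\rceil,\qquad K=\lceil(1+3\varepsilon)\ell/\log n\rceil .
\end{equation}
Here $\ell=(1+o(1))L/T$. A client sends $(T+1)K$ messages of at most $b+\log L+O(1)$ bits, so the cost is at most
\begin{equation}
\label{eq:cost2}
(1+O(\varepsilon)+o(1))\,\kappa\log(nL).
\end{equation}

\xhdr{Runtime}
Both tables have size polynomial in $n$ and $L$, and all parties run in time polynomial in $N$ and $L$. Sec.~\ref{sec:practice} gives a faster variant for $n=2$.

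\section{Privacy Guarantee}
\label{sec:guarantee}
\subsection{Overview}
\begin{theorem}
\label{thm:main}
Let $L\to\infty$ and $\sigma\ge\log L$.
\begin{enumerate}
\item If $n$ is fixed and $\sigma=O(L/\log L)$, then for every $G$,
\[
C=\kappa\log(L\log L)+O(L).
\]
For two honest clients this is $\frac12L\log L+\frac12L\log\log L+O(L)$.
\item Let $\sigma+\log n=o(L)$. If $G=\Z_{2^m}^d$ with $d\to\infty$, or if $G$ is arbitrary and $n=L^{o(1)}$, then
\[
C=(1+o(1))\,\kappa\log(nL).
\]
\item If $\sigma\le L$ and $\log n\le L/2$, then $C=\Theta(L\log(nL)/\log n)$ for every $G$.
\end{enumerate}
The upper bounds are attained by the protocols of Sec.~\ref{sec:solution} with a fixed table and no public randomness. All but a $2^{-\sigma}$ fraction of tables are suitable.
\end{theorem}

Part~1 contains the conclusion of \cite[Thm.~1]{HW}. Whether a vector $h$ is one of the honest summands cannot be detected with advantage above $2^{-\sigma}$, whatever their sum and however long the server computes. Part~3 answers the question of Ghazi et al.\ in the stated range.

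\xhdr{Intuition}
The mixnet hides at most $\log n$ bits per message, namely its sender. The honest clients have $(n-1)L$ bits to hide, so they need about $n\kappa$ messages in total. Swapping two equal messages hides nothing, so the messages must be mostly distinct and hence about $\log(n\kappa)$ bits long. For fixed $n$, the best trade-off lets a fraction of about $1/\log L$ of them collide. This explains the second-order term.

\subsection{Reduction to Random Subset Sums}
In either protocol, let $R_1,\dots,R_n$ be independent uniform seed tuples. Let $S$ be the multiset of all their seeds and $Z=(A(R_1),\dots,A(R_n))$. Write $U_g$ for the uniform distribution on $n$-tuples of group elements with sum $g$. The \emph{leakage} of a table is
\[
\Delta(a)=\E_S\,\delta(S),\qquad\text{where }\ \delta(S)=\TV\bigl(\law(Z\mid S),U_{A(S)}\bigr).
\]
It does not depend on the summands.

\begin{lemma}
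\label{lem:reduce}
Fix a table $a$. For any two inputs of the $n$ honest clients with the same sum, the views are at distance at most $2\Delta(a)$ in the basic protocol and at most $2T^2\Delta(a)$ in the chained protocol.
\end{lemma}
\begin{proof}
Write $\Delta=\Delta(a)$, and let $\bar s$ be the sum of the honest summands. In the basic protocol the view is a function of $(S,(s_i+Z_i)_i)$. Replacing the second component by a sample from $U_{\bar s+A(S)}$ changes the distribution by $\Delta$, and the result depends only on $\bar s$.

In the chained protocol let $R^j=(R^j_i)_i$ and $S^j$ refer to the honest clients. Step $j$ forms $Y^j=(s_i^j+A(R_i^j))_i$ and draws $R^{j+1}$ from the fibers of $D$ over $Y^j$. Call the step \emph{ideal} if $Y^j$ is instead drawn from $U_{\bar s^j+A(S^j)}$. If all steps are ideal, the law of the view $(S^1,\dots,S^{T+1})$ depends only on $\bar s$.

Given the past, an ideal step makes $R^{j+1}$ uniform subject to
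\begin{equation}
\label{eq:ideal}
D(S^{j+1})=\bar s^j+A(S^j).
\end{equation}
If the first $j-1$ steps are ideal, this has two consequences.
\begin{itemize}
\item[(i)] Given $S^1,\dots,S^j$, the array $R^j$ is uniform among those with multiset $S^j$. This is because \eqref{eq:ideal} constrains only the multiset.
\item[(ii)] $R^j$ is within $(j-1)\Delta$ of uniform. To see this, note that $Z_1$ is within $\Delta$ of uniform, since the first coordinate under $U_g$ is uniform. The $Z_i$ are independent, so their sum $A(S)$ is also within $\Delta$ of uniform. By \eqref{eq:ideal}, an ideal step thus takes a uniform array to one within $\Delta$ of uniform, and (ii) follows by induction.
\end{itemize}
By (i), making step $j$ ideal as well changes the law of $(S^1,\dots,S^j,Y^j)$ by $\E\,\delta(S^j)$. By (ii), this is at most $j\Delta$. The later steps are post-processing. Summing over $j$, the real view is within $T^2\Delta$ of the ideal one. \qed
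\end{proof}

To bound the leakage we reveal the senders of some seeds, including all that collide. Let $W$ be a function of $(R_1,\dots,R_n)$ that determines $S$ and does not involve the table. By convexity,
\begin{equation}
\label{eq:convex}
\Delta(a)\le\E_W\TV\bigl(\law(Z\mid W),U_{A(S)}\bigr).
\end{equation}

\begin{lemma}[cf.\ \cite{BBGN,GMPV}]
\label{lem:mix}
Suppose that, given $W=w$, there are a fixed set $F$ of distinct seeds and a random map $\pi:F\to[n]$ such that the seeds of client $i$ consist of $\pi^{-1}(i)$ and a fixed multiset. For a partition $P$ of $[n]$ with $|P|$ blocks, let $p(P)$ be the probability that $\pi(u)$ and $\pi'(u)$ lie in the same block for every $u\in F$, where $\pi'$ is an independent copy of $\pi$. For a uniformly random table with values in a group of order $q$,
\[
\E_a\TV\bigl(\law(Z\mid W=w),U_{A(S)}\bigr)\le\frac12\Bigl(\sum_{|P|\ge2}q^{|P|-1}p(P)\Bigr)^{1/2}.
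\]
\end{lemma}
\begin{proof}
Let $Z'$ correspond to $\pi'$. For fixed $a$, both $Z$ and $Z'$ lie among the $q^{n-1}$ tuples with sum $A(S)$. By Cauchy--Schwarz the distance is at most $\frac12(q^{n-1}\Pr[Z=Z']-1)^{1/2}$.

Now fix $\pi$ and $\pi'$, and let $c$ be the number of components of the graph on $[n]$ with edges $\{\pi(u),\pi'(u)\}$. The map $(a(u))_{u\in F}\mapsto Z-Z'$ is a homomorphism. Its image consists of the tuples that sum to zero on each component, as one sees from a spanning forest. Hence $\Pr_a[Z=Z']=q^{c-n}$. By Jensen's inequality the expected distance is at most $\frac12(\E q^{c-1}-1)^{1/2}$. Finally, the components form a given partition $P$ with probability at most $p(P)$. \qed
\end{proof}

\subsection{Statistical Guarantee}
Evaluating the sum in Lemma~\ref{lem:mix} gives the next two bounds. They are proved in Appendices~\ref{app:basic} and~\ref{app:chain}.

\begin{lemma}
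\label{lem:basic}
In the basic protocol let $K=K'+2t$ with positive integers $K'$ and $t$, and put $\eta=3n\sqrt{nK'}\,2^{L-L(K'-1)/\kappa}$. If $\eta\le1/2$, then
\[
\E_a\Delta(a)\le n\Bigl(\frac{enK^2}{tM}\Bigr)^t+\sqrt\eta .
\]
\end{lemma}

\begin{lemma}
\label{lem:chain}
In the chained protocol, with the parameters \eqref{eq:par2} and the assumptions made there, $\E_a\Delta(a)\le2^{-\gamma L}$ for large $L$, where $\gamma>0$ depends only on $\varepsilon$.
\end{lemma}

\begin{proof}[of the upper bounds in Thm.~\ref{thm:main}]
Take the parameters \eqref{eq:par1}. Since $L/\kappa\ge\log n$ and $\tau\ge\log n$, we have $L(K'-1)/\kappa\ge L+9\tau$. For large $L$ also $3n\sqrt{nK'}\le2^{2\tau}$, so $\eta\le2^{-7\tau}$. The first term in Lemma~\ref{lem:basic} is at most $n^{1-t}\le2^{-2\tau-2}$. Thus $\E_a\Delta(a)\le2^{-2\tau-1}$. By Markov's inequality, all but a $2^{-\tau}$ fraction of tables have $\Delta(a)\le2^{-\tau-1}$. For these tables the basic protocol is private by Lemma~\ref{lem:reduce}. Parts~1 and~3 now follow from \eqref{eq:cost1}.

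For part~2 fix $\varepsilon\in(0,1/3]$ and note that $\tau=o(L)$. If $n\le L^\varepsilon$, then $L\le2\kappa\log n\le2\varepsilon\kappa\log L$, and \eqref{eq:cost1} is at most $(1+4\varepsilon+o(1))\kappa\log L$. If $n>L^\varepsilon$, we use the chained protocol, which has cost \eqref{eq:cost2}. By Lemma~\ref{lem:chain}, all but a $2^{-\gamma L/2}$ fraction of tables have $\Delta(a)\le2^{-\gamma L/2}$. As $\sigma=o(L)$, Lemma~\ref{lem:reduce} gives privacy for large $L$. Since $\varepsilon$ was arbitrary, the bound follows. \qed
\end{proof}

\subsection{Optimality}
The next lemma, proved in Appendix~\ref{app:word}, compares what the copies of one word of length $x$ can hide with what they cost. $H$ denotes Shannon entropy.

\begin{lemma}
\label{lem:word}
There is an absolute constant $c_0$ with the following property. Let $n\ge2$, and let $X_1,\dots,X_n$ be independent nonnegative integer random variables whose sum $Y$ has finite mean. For all real $\alpha,x\ge1$,
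\[
\alpha H(X_1,\dots,X_n\mid Y)\le x\,\E Y+c_0\,2^{-x}n^\alpha/\alpha .
\]
\end{lemma}

\begin{theorem}
\label{thm:lower}
Let $\kappa\ge1$, $\sigma\ge\log L$ and $\rho=\log(n\kappa)/\log n$. Then
\[
C\ge\kappa\bigl(\log(n\kappa\rho)-O(1)\bigr),
\]
with an absolute implied constant.
\end{theorem}
\begin{proof}
Take a private protocol of finite cost $\Gamma$. Give clients $1,\dots,n$ independent uniform summands $\mathbf s=(s_1,\dots,s_n)$. Let $X_i$ be the multiset sent by client $i$, and let $V$ be the view of these clients.

Let $\mathbf s'$ be a fresh uniform tuple with the same sum as $\mathbf s$. Then $H(\mathbf s'\mid V)\ge(n-1)L$. By privacy, $(\mathbf s,V)$ and $(\mathbf s',V)$ are at distance at most $2^{-\sigma}\le1/L$. They can therefore be coupled with a common $V$ so that the first components differ with probability at most $1/L$. Fano's inequality gives
\[
H(\mathbf s\mid V)\ge(n-1)L-n-1 .
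\]
From $\omega$ and $X_i$ one can recover $s_i$ with error at most $1/L$, by simulating the other clients on summand $0$ and running the server. Hence $H(s_i\mid\omega,X_i)\le2$, again by Fano, and
\[
H(X_1,\dots,X_n\mid V)\ge H(\mathbf s\mid V)-2n\ge n\kappa\log n-4n .
\]

Let $X_{iw}$ be the multiplicity of the word $w$ in $X_i$, and let $Y_w=\sum_iX_{iw}$. The left side above is at most $\sum_wH(X_{1w},\dots,X_{nw}\mid Y_w,\omega)$. Given $\omega$, the $X_i$ are independent. We apply Lemma~\ref{lem:word} with $x=|w|$, average over $\omega$ and sum over $w$. Since $\sum_w|w|\,\E Y_w\le n\Gamma$, and $\sum_w2^{-|w|}\le1$ by Kraft's inequality, we get
\[
\alpha(n\kappa\log n-4n)\le n\Gamma+c_0n^\alpha/\alpha .
\]
Choose $\alpha$ with $n^\alpha=n\kappa\rho$. Then $1\le\rho\le\alpha$, and so $\Gamma\ge\kappa\log(n\kappa\rho)-4\alpha-c_0\kappa$. Finally, $\alpha\le1+\log\kappa+\log(1+\log\kappa)=O(\kappa)$. \qed
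\end{proof}

In each part of Thm.~\ref{thm:main} we have $\kappa\ge1$ for large $L$. For fixed $n$ we have $n\kappa\rho=\Theta(L\log L)$, which gives the lower bound in part~1. In general $\log(n\kappa)\ge\log(nL)-\log\log n-1=(1-o(1))\log(nL)$, which gives those in parts~2 and~3. This completes the proof of Thm.~\ref{thm:main}.

\subsection{The Guarantee in Practice}
\label{sec:practice}
We return to the setting of \cite{HW}: the basic protocol with $n=2$ and $G=\Z_{2^m}^d$.

\xhdr{Concrete parameters}
For $d=10^6$ and $m=30$, Hartmann and West use $1.5\cdot10^7$ seeds of 82 bits. Lemma~\ref{lem:basic} with $K'=15{,}001{,}000$, $t=320{,}000$ and $M=2^{32}$ gives $\E_a\Delta(a)<2^{-990}$. Thus 4.3\% more seeds, of only 32 bits each, give unconditional privacy.

\xhdr{Faster tables}
For $n=2$, Lemma~\ref{lem:mix} only needs $\sum_uc_ua(u)$ to be uniform for each nonzero $c\in\{0,\pm1\}^M$. As in Toeplitz hashing \cite{MNT}, this holds for $a(u)=(z_u,\dots,z_{u+d-1})$ with $z$ uniform in $\Z_{2^m}^{M+d-1}$. Indeed, if $u^*$ is the last index with $c_{u^*}\ne0$, coordinate $k$ of the sum is $\pm z_{u^*+k-1}$ plus a combination of earlier entries. Evaluating $A$ then amounts to one convolution of $z$ with the histogram of the seeds. Up to logarithmic factors, a client needs time $dm^2$ and the server $Ndm+dm^2$. The corresponding bounds in \cite{HW} are $d^2m^2$ and $Nd^2m^2$.

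\xhdr{Explicit tables}
A table is \emph{$\beta$-biased} \cite{NN} if $|\E_u\chi(a(u))|\le\beta$ for every nontrivial character $\chi$ of $G$, where $u$ is uniform in $[M]$.

\begin{proposition}
\label{prop:bias}
For $n=2$, every $\beta$-biased table satisfies
\[
4\Delta(a)^2\le(2K+1)\,2^L\bigl((1+\beta)/2\bigr)^{2K}.
\]
\end{proposition}
\begin{proof}
List the seeds in random order as $u_1,\dots,u_{2K}$. They are independent and uniform, and the indices of client~1 form an independent uniform $K$-subset $I$. Let $I'$ be an independent copy of $I$. Given the list, $Z_1$ determines $Z$. By Cauchy--Schwarz and Parseval's identity,
\begin{align*}
4\Delta(a)^2&\le\sum_{\chi\ne1}\E\,\chi\Bigl(\sum_{k\in I}a(u_k)-\sum_{k\in I'}a(u_k)\Bigr)\\
&\le2^L\,\E\beta^{2|I\setminus I'|}=2^L\binom{2K}{K}^{-1}\sum_j\binom Kj^2\beta^{2j}.
\end{align*}
The last sum is at most $(1+\beta)^{2K}$, and $\binom{2K}{K}\ge4^K/(2K+1)$. \qed
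\end{proof}

With $\beta=1/\log L$, it follows that $K=L/2+O(\sigma+L/\log L)$ seeds suffice. Jalan and Moshkovitz \cite{JM} construct explicit $\beta$-biased multisets in $\Z_{2^m}^d$ of size $d\,(m/\beta)^{O(1)}$. For $m=d^{o(1)}$ and $\sigma=o(L)$, this yields an explicit protocol of cost $(\frac12+o(1))L\log L$. Thm.~\ref{thm:main} does not rely on their result.

\section{Limitations}
\label{sec:limitations}
Like S5, our protocols assume an ideal mixnet, fail if a client sends only part of its messages, and do not prevent forged summands. A random table must be drawn once, independently of the adversary; it can then be published and reused. We count payload bits only and report no experiments. Packet headers would add to the cost of many short messages. The lower bound does not apply to interactive or computationally private protocols. We do not determine the cost for $\sigma\gg L$, nor the leading constant for arbitrary groups when $n\ge L^{\Omega(1)}$.

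\section{Conclusion}
\label{sec:conclusion}
S5 needs no hardness assumption once it uses slightly more than $dm/2$ seeds, and these seeds can be so short that many of them collide. With two honest clients, the resulting protocol is within $O(dm)$ bits of the best possible statistically private one-round protocol. Together with its chained version, it attains the optimal leading constant for long vectors, with few honest clients as well as with many.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}
\label{app:basic}
\xhdr{Collisions}
Call a seed \emph{unique} if its value occurs once among the $nK$ honest seeds. Fix a client. Expose the other clients' seeds first, and then its own one by one. Each of its seeds repeats an earlier value with conditional probability at most $nK/M$. So it has $t$ or more such repeats with probability at most
\[
\binom Kt(nK/M)^t\le\bigl(enK^2/(tM)\bigr)^t .
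\]
Each of its non-unique seeds is a repeat or the first occurrence of a value that it later repeats. There are thus at most twice as many of these as repeats. Except with probability $n(enK^2/(tM))^t$, every client therefore has at least $K'$ unique seeds.

In that case call the first $K'$ unique seeds of each client \emph{free}. Let $W$ record the locations $(i,k)$ of the free seeds, the set $F$ of their values, and the value at every other location. In the exceptional case let $W$ record everything, and bound the distance by~1. Permuting the free values among the free locations preserves $W$ and the probability of the outcome. Given $W$, the map $\pi$ from free values to senders is hence uniform among the maps with all fibers of size $K'$.

\xhdr{Partitions}
Let $P$ have block sizes $n_1,\dots,n_r$ with $r\ge2$, and put $f(P)=\prod_l(n_l/n)^{n_l}$. Stirling's bounds $\sqrt{2\pi k}\,(k/e)^k\le k!\le e\sqrt k\,(k/e)^k$ and $e^r/\sqrt{2\pi}\le3^{r-1}$ give
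\[
p(P)=\frac{\prod_l(n_lK')!}{(nK')!}\le\bigl(3\sqrt{nK'}\bigr)^{r-1}f(P)^{K'} .
\]
By convexity, $z\log z\le(z-1)\frac{n\log n}{n-1}=(z-1)L/\kappa$ for $1\le z\le n$. Hence
\[
\log f(P)\le(n-r)L/\kappa-n\log n=-(r-1)L/\kappa .
\]
For a fixed size vector, the sum of $f(P)$ over ordered partitions with these sizes is a multinomial probability and so at most~1. There are at most $n^{r-1}$ size vectors, so $\sum_{|P|=r}f(P)\le n^{r-1}$. Using this for one factor $f(P)$ and the previous bound for the other $K'-1$, we obtain
\[
\sum_{|P|=r}2^{L(r-1)}p(P)\le\eta^{r-1}.
\]
The sum over $r\ge2$ is at most $2\eta$. Lemma~\ref{lem:mix} and \eqref{eq:convex} finish the proof. \qed

\section{Proof of Lemma~\ref{lem:chain}}
\label{app:chain}
Implied constants may depend on $\varepsilon$. The assumptions give $n\to\infty$, $\ell=\Theta(L)$, $K\log n=\Theta(L)$, and $K+\log n=o(L)$.

\xhdr{Collisions}
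For a position $k$, consider the clients whose value there differs from those of all other honest clients. Let $I_k$ be this set if it has at least $3n/4$ members, and the empty set otherwise. A given client's value collides with probability at most $n2^{-b}\le n^{-\varepsilon}$. Together with Markov's inequality, this gives $\Pr[i\notin I_k]\le5n^{-\varepsilon}$. Positions are independent. So, except with probability
\[
n\,2^K(5n^{-\varepsilon})^{\varepsilon K}=2^{-\Omega(L)},
\]
every client lies in at least $K'=(1-\varepsilon)K$ of the sets $I_k$. Assume this from now on.

Let $W$ record $S$, the sets $I_k$, and the seed $R_{ik}$ whenever $i\notin I_k$. Given $W$, the remaining seeds in position $k$ are distinct and are assigned to $I_k$ by a uniform bijection, independently for different $k$. These seeds form the set $F$ of Lemma~\ref{lem:mix}.

\xhdr{Partitions}
Let $P$ have blocks $P_1,\dots,P_r$ of sizes $n_1\ge\dots\ge n_r$, so that $n_l\le n/2$ for $l\ge2$. Fix a position with $u=|I_k|\ge3n/4$, and let $u_l=|I_k\cap P_l|$. The geometric mean of the $u-u_1$ largest factors of $u!$ is at least $(u!)^{1/u}\ge u/e$, so $u!/u_1!\ge(u/e)^{u-u_1}$. Also $u_l!\le((n_l+1)/2)^{u_l}$ by the AM--GM inequality. This position therefore contributes to $p(P)$ the factor
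\[
\frac{\prod_lu_l!}{u!}\le\prod_{l\ge2}\theta(n_l)^{u_l},\qquad\text{where }\ \theta(z)=\frac{2e(z+1)}{3n}.
\]
For large $n$ and integers $1\le z\le n/2$ we have
\[
\theta(z)\le0.95,\qquad\binom nz\le\theta(z)^{-46z},\qquad\theta(z)^z\le4/n .
\]
The first bound holds because $e/3<0.95$. The second follows from $en/z\le10/\theta(z)$ and $0.95^{-45}>10$. For the third, use $4e/3<4$ if $z=1$, use $\theta(z)^2=O(n^{-4/3})$ if $2\le z\le n^{1/3}$, and use the first bound if $z>n^{1/3}$.

Multiplying over positions gives $p(P)\le\prod_{l\ge2}\theta(n_l)^{n_lK'}$. A partition is determined by the set of its blocks other than $P_1$, so
\[
\sum_{|P|\ge2}2^{\ell(|P|-1)}p(P)\le\prod_{\substack{Q\subseteq[n]\\1\le|Q|\le n/2}}\bigl(1+2^\ell\theta(|Q|)^{|Q|K'}\bigr)-1\le e^\xi-1,
\]
where, since $K'>46$ for large $L$,
\[
\xi=2^\ell\sum_{1\le z\le n/2}\binom nz\theta(z)^{zK'}\le n\,2^\ell(4/n)^{K'-46}.
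\]
As $K'\log n\ge(1-\varepsilon)(1+3\varepsilon)\ell\ge(1+\varepsilon)\ell$, we get $\xi\le2^{-\varepsilon\ell+o(L)}=2^{-\Omega(L)}$. Lemma~\ref{lem:mix} and \eqref{eq:convex} finish the proof. \qed

\section{Proof of Lemma~\ref{lem:word}}
\label{app:word}
Put $\lambda=\alpha\log n-x$ and $B=\alpha H(X_1,\dots,X_n\mid Y)-x\,\E Y$. We must show that $B\le c_02^\lambda/\alpha$.

Given $Y=y$, the tuple takes at most $\binom{y+n-1}{y}$ values. Its entropy is thus at most $y\log n-\varphi(y)$, where
\[
\varphi(y)=\sum_{j=1}^y\log\frac{nj}{n+j-1}.
\]
The term $j=1$ is zero, and every other term is at least $\log(4/3)>2/5$. Let $p=\Pr[Y=1]$, and let $\nu$ be the law of the index $i$ with $X_i=1$ given $Y=1$ (uniform if $p=0$). With $\mu=\log n-H(\nu)\ge0$, we have
\begin{equation}
\label{eq:B}
B\le\E[\lambda Y-\alpha\varphi(Y)]-\alpha p\mu .
\end{equation}
If $\lambda\le0$, then $B\le0$. Two cases remain.

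\xhdr{Case $0<\lambda\le\alpha/10$}
For $y\ge2$ we have $\varphi(y)\ge y/5$, so $\lambda y-\alpha\varphi(y)\le-\alpha/5$. Hence
\[
B\le\lambda p-\alpha\bigl(p\mu+\Pr[Y\ge2]/5\bigr).
\]
If some $\nu(i)\ge3/4$, then $\nu$ is at distance at least $1/4$ from uniform, and $\mu\ge1/8$ by Pinsker's inequality. Otherwise some $J\subseteq[n]$ has $1/4\le\nu(J)\le3/4$. The events $\sum_{i\in J}X_i\ge1$ and $\sum_{i\notin J}X_i\ge1$ are independent and have probabilities at least $p\nu(J)$ and $p(1-\nu(J))$. So $\Pr[Y\ge2]\ge3p^2/16$. Either way,
\[
B\le\lambda p-\alpha p^2/32\le8\lambda^2/\alpha=O(2^\lambda/\alpha).
\]

\xhdr{Case $\lambda>\alpha/10$}
Define $y_0>0$ by $\alpha\log(1+(n-1)/y_0)=x$. By \eqref{eq:B},
\[
B\le\max_y\sum_{j=1}^y\Bigl(\alpha\log\Bigl(1+\frac{n-1}{j}\Bigr)-x\Bigr)\le\alpha\sum_{1\le j\le y_0}\log\frac{y_0}{j}\le\alpha y_0\log e .
\]
Since $x\ge1$ and $1-2^{-1/\alpha}\ge1/(2\alpha)$,
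\[
y_0=\frac{n-1}{2^{x/\alpha}-1}\le2\alpha\,n\,2^{-x/\alpha}=2\alpha\,2^{\lambda/\alpha}.
\]
In this case $\lambda-\lambda/\alpha\ge(\alpha-1)/10$. Hence $B\le3\alpha^2\,2^{-(\alpha-1)/10}\,2^\lambda=O(2^\lambda/\alpha)$. \qed

\end{document}
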